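# Dimension Determines How Much Noise Destroys Community Structure in Softmax Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax factorization represents a graph on $n$ vertices by vectors in $\mathbb R^d$. Stolman, Levy, Seshadhri and Sharma proved that its communities are fragile. After random rescaling of the vectors at noise level $\delta\gg\ln(1/\varepsilon)/\ln n$, a typical community pair of strength $\varepsilon$ is lost with probability $0.99$. Their theorem does not use the dimension, and it leaves open how many pairs remain. We show that the critical noise level is, up to constant factors,
$$\frac{\min\{\ln(1/\varepsilon),\sqrt{d-1}\}}{(d-1)\big((\varepsilon n)^{2/(d-1)}-1\big)}$$
for every $d\ge2$ and every $e^{-\sqrt{\ln n}}\le\varepsilon\le1/10$. We also find the exact exponent of $n$ in the largest expected number of community pairs after perturbation, both for $d\ll\ln n$ and for $d\gg\ln n$. At any fixed noise level $\delta\le 1$, polylogarithmic dimension leaves only $n^{o(1)}$ pairs. Dimension $\exp(\Theta(\sqrt{\ln n}))$ is necessary and sufficient to keep $n^\beta$ pairs, for any fixed $0<\beta<1$.

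## 1 Introduction

Graph embeddings turn vertices into vectors, so that dot products can stand in for proximity in later learning tasks. Real networks contain many small communities, and a useful embedding should retain them.

Stolman, Levy, Seshadhri and Sharma [SLSS22] examined whether factorization methods can do so. They showed that softmax factorizations can express many small communities in dimension $O(\log n)$. Their main theorem says that slight random changes to the vector lengths break these communities.

That theorem concerns one pair at a time. It allows a small constant fraction of the communities to survive, and it does not control the pairs that the noise creates. It also gives the same bound in dimension $2$ as in dimension $n$. We therefore ask: *how much community structure can a $d$-dimensional softmax factorization hold after noise is applied?*

### 1.1 Formal description of setting

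We use the model of [SLSS22]. For $V\in\mathbb R^{d\times n}$ with columns $v_1,\dots,v_n$, let
$$\mathrm{nsm}(V)_{ij}=\frac{\exp(v_i\cdot v_j)}{\sum_{\ell}\exp(v_i\cdot v_\ell)}.$$
The perturbed embedding $\widetilde V^{(\delta)}$ has columns $w_i=e^{X_i}v_i$, where the $X_i\sim\mathcal N(0,\delta^2)$ are independent. We place no restriction on $V$ or on how it was computed.

### 1.2 Main results

**The critical noise level:** We determine, up to constant factors, the noise level at which every embedding loses most of its community structure. It is asymptotically smaller than the bound of [SLSS22] whenever $d=o(\log n)$, and polynomially small for fixed $d$. The upper bound counts all pairs, including newly created ones.

**The number of remaining pairs:** At larger noise, the remaining fraction becomes polynomially small. We compute its exponent for $d\ll\ln n$ and for $d\gg\ln n$. This gives a super-polylogarithmic dimension lower bound for any embedding that tolerates constant noise.

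### 1.3 Related Work

The closest result is Theorem 2.3 of [SLSS22], and we know of no later strengthening of it. We reuse two ideas from that paper. One is to give each block a random direction. The other is that the two vectors of a community pair must have almost equal lengths.

Seshadhri et al. [SSSG20] proved rank lower bounds for triangle-rich graphs, which Chanpuriya et al. [CMST20] circumvented with a different factorization. Trade-offs between dimension and robustness have been studied for retrieval margins [BBKP26] and for softmax output layers [ZLL26]. In those models, queries and items have separate vectors. For unit vectors and sparse relevance patterns, [BBKP26] shows that logarithmic dimension already gives a nearly optimal margin. We find that tolerating noise in the lengths takes far more dimensions.

Demeter et al. [DKD20] observed that vectors on the convex hull take softmax probability away from interior vectors; see also [GBL22]. Lemma 4.5 quantifies a random version of this effect. Our other tools are classical: the moment inequality of Sidelnikov [Sid74], the use of powers of Gram matrices to bound codes [Wel74, Alo09], the enclosing sphere from polytope approximation [Dud74, BI75], and the Caro–Wei argument for independent sets [AS16].

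## 2 Mathematical results and interpretation

**Definition 2.1.** Following [SLSS22], distinct vertices $i,j$ form a *potential community pair* (for short, a *community pair*) in a matrix $P$ if $P_{ij}\ge\varepsilon$ and $P_{ji}\ge\varepsilon$. A vertex is *paired* if it belongs to some community pair. Let
$$F=F(n,d,\delta,\varepsilon)=\sup_{V\in\mathbb R^{d\times n}}\mathbb E\big[\text{number of paired vertices in }\mathrm{nsm}(\widetilde V^{(\delta)})\big].$$

Padding with zero coordinates shows that $F$ is nondecreasing in $d$. Throughout, $d\ge2$, $n$ is sufficiently large, and
$$e^{-\sqrt{\ln n}}\le\varepsilon\le 1/10 .$$
This covers the small constant and inverse polylogarithmic values of $\varepsilon$ intended in [SLSS22]. A vertex has at most $1/\varepsilon=n^{o(1)}$ partners, so counting pairs instead of paired vertices does not change any exponent of $n$.

We write
$$k=d-1,\qquad L=\ln(1/\varepsilon),\qquad m=\min\{k,\ln n\},$$
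$$\Lambda(N)=k(N^{2/k}-1),\qquad \Lambda_0=\Lambda(\varepsilon n),\qquad \delta^*=\frac{\min\{L,\sqrt k\}}{\Lambda_0}.$$

**The critical noise level:** The first theorem locates the onset of instability.

**Theorem 2.1.** *For each $\gamma\in(0,1/2)$ there are constants $c,C>0$, depending only on $\gamma$, such that the following hold for large $n$.*

- *(a) If $\delta\le c\delta^*$, then $F\ge(1-\gamma)n$.*
- *(b) If $\delta\ge C\delta^*$, then $F\le\gamma n$.*
- *(c) If $L/\Lambda_0\le\delta\le c\sqrt m/\Lambda_0$, then $F=\Theta\big(nL/(\delta\Lambda_0)\big)$.*

The threshold has three regimes.

| Dimension | Order of $\delta^*$ |
|---|---|
| $k\le L^2$ | $(\varepsilon n)^{-2/k}/\sqrt k$ |
| $L^2\le k\le\ln n$ | $L(\varepsilon n)^{-2/k}/k$ |
| $k\ge\ln n$ | $L/\ln n$ |

The theorem of [SLSS22] assumes $\delta>CL/\ln n$. It concludes that for $0.98n$ vertices $i$, each single pair $(i,j)$ is a community pair with probability at most $0.01$. We always have $\delta^*\le L/\ln n$. So part (b), with $\gamma=2\cdot10^{-4}$, implies that theorem: for $0.98n$ vertices, the probability of having *any* partner is at most $0.01$. Part (a) shows that our noise level cannot be lowered by more than a constant factor.

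**The number of remaining pairs:** The slow decay in part (c) eventually gives way to a collapse. In the next theorem, $d$, $\delta$ and $\varepsilon$ may depend on $n$.

**Theorem 2.2.** *Let $0<\delta\le1$ and $n\to\infty$.*

- *(a) If $d/\ln n\to\infty$, then*
$$F=n^{2\kappa-\kappa^2+o(1)},\qquad\text{where }\ \kappa=\min\left\{1,\ \frac{\ln(d/\ln n)}{\delta\sqrt{8\ln n}}\right\}.$$
- *(b) If $d/\ln n\to0$, then*
$$F=n^{o(1)}\min\left\{n,\ \Big(1+\frac1{\delta\sqrt k}\Big)^{k/2}\right\}.$$

Part (a) and monotonicity in $d$ give the following.

**Corollary 2.3.** *Fix $\delta\in(0,1]$. If $\ln d=o(\sqrt{\ln n})$, then for every $V$ the expected number of community pairs in $\mathrm{nsm}(\widetilde V^{(\delta)})$ is at most $n^{o(1)}$. For fixed $\beta\in(0,1)$, the least dimension with $F\ge n^\beta$ is*
$$\exp\Big(\big(1-\sqrt{1-\beta}+o(1)\big)\,\delta\sqrt{8\ln n}\Big).$$

**Scope:** For $d=\Theta(\ln n)$, comparison with slightly smaller and slightly larger dimensions locates the collapse. We get $F=n^{1-o(1)}$ if $\delta\sqrt{\ln n}\to0$, and $F=n^{o(1)}$ if $\delta\sqrt{\ln n}\to\infty$ with $\delta\le1$. We do not determine the exponent when both $d=\Theta(\ln n)$ and $\delta=\Theta(1/\sqrt{\ln n})$.

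As in [SLSS22], each vertex has a single vector, and this assumption is needed. Suppose that separate row and column vectors are allowed. Give each block its own point $x$ on the unit circle, and use the vectors $R(x,-1)$ and $R(x,1)$ with $R$ large. The dot products are zero inside blocks and very negative across blocks, and rescaling preserves this with high probability.

### 2.1 Proof ideas

Only about $\varepsilon^{-1}(1+O(T/k))^{k/2}$ paired vertices can have squared length at most $T$. So if many vertices are paired, most of them have squared length $\Omega(\Lambda_0)$.

Noise harms long vectors in two ways. First, once the other vectors are fixed, all lengths at which a long vector has *some* partner lie in one narrow window. This gives the term $L/\Lambda_0$, with no union bound over partners.

Second, a vector that is stretched by an unusually large factor dominates the rows of many other vertices. The largest stretch is about $e^{\delta\sqrt{2\ln n}}$, while among $n$ directions most have dot product roughly $\sqrt{\ln n/d}$ or more with many others. Comparing these quantities gives $\kappa$. The same effect at a small angular scale, together with a shift of the Gaussian noise, gives the term $\sqrt k/\Lambda_0$.

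To match the exponent, we use large blocks of identical vectors. Each block then has a fair chance of containing two vertices that are stretched by nearly the same large factor.

**Notation.** Let $P=\mathrm{nsm}(\widetilde V^{(\delta)})$ and $r_i=\|w_i\|$. Let $u_i=v_i/\|v_i\|$ when $v_i\neq0$. Put $z=\sqrt{2\ln n}$. The standard Gaussian $G$ has density $\varphi$ and upper tail $Q$. For $y\ge0$ we use the standard bounds
$$Q(y)\le \tfrac12e^{-y^2/2},\qquad yQ(y)\le\varphi(y)\le(y+1)Q(y).$$
For $1<N\le N'$,
$$2\ln N\le\Lambda(N)\le kN^{2/k},\qquad \frac{\Lambda(N')}{\Lambda(N)}\le\Big(\frac{N'}N\Big)^{2/k}\frac{\ln N'}{\ln N}.\tag{1}$$
The last inequality holds because $(1-e^{-y})/y$ decreases. In particular, $\Lambda_0\ge\ln n$.

## 3 Proof of stability for block constructions

In this section, $u,u'$ are independent uniform unit vectors in $\mathbb R^d$, and $X\sim\mathcal N(0,\delta^2)$ is independent of them.

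**Lemma 3.1.** *For $\beta\ge0$, we have $\mathbb E\,e^{-\beta(1-u\cdot u')}\le(1+2\beta/k)^{-k/2}$.*

*Proof.* The variable $B=(1-u\cdot u')/2$ has law $\mathrm{Beta}(k/2,k/2)$. If $S\sim\mathrm{Gamma}(k,1)$ is independent of $B$, then $BS\sim\mathrm{Gamma}(k/2,1)$. Jensen's inequality in $S$ gives
$$(1+\lambda)^{-k/2}=\mathbb Ee^{-\lambda BS}\ge\mathbb Ee^{-\lambda kB}.$$
Take $\lambda=2\beta/k$. ∎

**Proof of Theorem 2.1(a) and the lower bound in (c).** Since $L\le\sqrt{\ln n}$, both cases have $\delta\le c\sqrt m/\Lambda_0\le c/\sqrt{\ln n}$. Let $A\ge16$ and $x\ge1$ be constants to be chosen, and set
$$N=A\varepsilon ne^m,\qquad T=\Lambda(N),\qquad\sigma=T\delta,\qquad b=\max\{2,\lfloor n/N\rfloor\}.$$
By (1), $T\le3e^2A^2\Lambda_0$. Taking $c$ small in terms of $A$ and $x$, we may assume that $2\sigma^2\le m/2$ and $2\sigma x\le m/2$.

Split the vertices into blocks of size $b$, with at most one smaller block. As $b\le1/\varepsilon$, all but $o(n)$ vertices lie in full blocks. Give each block an independent uniform direction, and give all its vertices the vector of length $\sqrt T$ in that direction.

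For small $c$, with probability at least $1-1/n$ we have $|X_\ell|\le0.1$ for all $\ell$. On this event, for distinct $i,j$ in one block and any $\ell$,
$$\begin{aligned}w_i\cdot w_\ell-w_i\cdot w_j&=Te^{X_i}(e^{X_\ell}-e^{X_j})-Te^{X_i+X_\ell}(1-u_i\cdot u_\ell)\\&\le2T|X_\ell-X_j|-\tfrac T2(1-u_i\cdot u_\ell).\end{aligned}$$
Hence
$$\frac1{P_{ij}}\le1+e^{2T|X_i-X_j|}+e^{2T|X_j|}Y,\qquad Y=\sum_{\ell\ne i,j}e^{2T|X_\ell|-\frac T2(1-u_i\cdot u_\ell)}.\tag2$$
The same holds with $i$ and $j$ exchanged, with the same $Y$. Moreover, $Y$ is independent of $(X_i,X_j)$. By Lemma 3.1,
$$\mathbb EY\le2e^{2\sigma^2}\big(b-2+n/N\big)\le\frac{4e^{-m/2}}{A\varepsilon}.$$
So $Y\le e^{-m/2}/(2\varepsilon)$ with probability at least $1-8/A$.

Let $\mathcal C$ be the event that $|X_i|,|X_j|\le x\delta$ and $|X_i-X_j|\le L/(4T)$. When all these events occur, (2) is at most $1+\varepsilon^{-1/2}+1/(2\varepsilon)\le1/\varepsilon$. Therefore
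$$\Pr[i,j\text{ form a community pair}]\ge(1-8/A)\Pr[\mathcal C]-1/n.\tag3$$

In case (a), we also have $\sigma\le3e^2A^2cL$. Choosing $A$ and $x$ large, and then $c$ small, makes (3) at least $1-\gamma/2$.

In case (c), take $A=16$ and $x=1$. Then $\Pr[\mathcal C]=\Omega(\min\{1,L/\sigma\})=\Omega(L/(\delta\Lambda_0))$. This is $\Omega(1/\sqrt{\ln n})$, so the term $1/n$ is negligible.

In both cases, sum over the vertices in full blocks, and fix directions that achieve at least the average. ∎

The second construction exploits large values of the noise.

**Lemma 3.2.** *Let $\delta\le1$, $0\le y\le z$ and $b=\max\{2,\lfloor e^{y^2/2}\rfloor\}$. Suppose that an integer $K\ge1$ satisfies $Kb\le n$ and*
$$(K-1)\,b\,\Pr[e^Xu\cdot u'>e^{y\delta}]\le1/2.$$
*Then $F\ge Ke^{-O(\sqrt{\ln n})}$.*

*Proof.* Let $T=2\ln n/\delta$. Form $K$ blocks of size $b$, with independent uniform directions and common length $\sqrt Te^{-(y+1)\delta}$. All other vertices get the zero vector. Call a block with direction $u$ *good* if:

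1. two of its members $i,j$ have noise in $[(y+1)\delta,\ (y+1)\delta+1/(4T)]$;
2. its other members have noise at most $y\delta$;
3. every $\ell$ in another block has $e^{X_\ell}u\cdot u_\ell\le e^{y\delta}$.

In a good block, $\sqrt T\le r_i,r_j\le\sqrt Te^{1/(4T)}$. Thus $r_i^2-w_i\cdot w_j\le T(e^{1/(2T)}-1)\le1$. Every $\ell\ne i,j$ has $u\cdot w_\ell\le\sqrt Te^{-\delta}$, so
$$w_i\cdot w_\ell-w_i\cdot w_j\le-T(1-e^{-\delta})\le-\ln n.$$
Hence $1/P_{ij}\le1+e+1\le1/\varepsilon$. By symmetry, $i,j$ form a community pair.

The interval in condition 1 has probability at least $q=\varphi(y+2)/(8\ln n)$. For given $i,j$, condition 2 has probability at least $1-(b-2)Q(y)\ge1/2$. Condition 3 has probability at least $1/2$ by hypothesis. The three conditions are independent, and different choices of $\{i,j\}$ give disjoint events. So a block is good with probability at least $\binom b2q^2/4\ge e^{-O(\sqrt{\ln n})}$. Now fix the directions by averaging. ∎

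**Proof of the lower bounds in Theorem 2.2.** (a) Put
$$\alpha=2\sqrt{\ln n/d},\qquad y=\max\{0,\ z-\ln(1/\alpha)/\delta\}.$$
Then $y\le z$ and $y\le(1-\kappa+o(1))z$. The spherical cap bound $\Pr[u\cdot u'>\alpha]\le e^{-d\alpha^2/2}$ gives
$$\Pr[e^Xu\cdot u'>e^{y\delta}]\le n^{-2}+Q(z)\le1/(2n).$$
Lemma 3.2 with $K=\lfloor n/b\rfloor$ yields $F\ge n^{1-(1-\kappa)^2-o(1)}$.

(b) Take $y=0$, so that $b=2$. If $e^Xu\cdot u'>1$, then $X>-\ln(u\cdot u')\ge1-u\cdot u'$. Markov's inequality and Lemma 3.1 with $\beta=\sqrt k/\delta$ give
$$\Pr[e^Xu\cdot u'>1]\le\mathbb Ee^{\beta X}\,\mathbb Ee^{-\beta(1-u\cdot u')}\le e^{k/2}\Big(1+\frac1{\delta\sqrt k}\Big)^{-k/2}=:\rho .$$
Apply Lemma 3.2 with $K=\min\{\lfloor n/2\rfloor,\lceil1/(4\rho)\rceil\}$, and note that $e^{k/2}=n^{o(1)}$. ∎

## 4 Proof of instability in softmax factorizations

From now on, $V$ is arbitrary.

### 4.1 Paired vectors are long

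**Lemma 4.1.** *If $i,j$ form a community pair, then*
$$w_i\cdot w_j\ge r_i^2-L,\qquad r_j^2\le r_i^2+2L,\qquad w_i\cdot w_\ell\le r_i^2+2L\ \text{ for all }\ell.$$

*Proof.* Since $P_{ij}\ge\varepsilon P_{i\ell}$, we have $w_i\cdot w_\ell\le w_i\cdot w_j+L$ for all $\ell$. Taking $\ell=i$ proves the first claim. By symmetry, $r_j^2-L\le w_i\cdot w_j\le(r_i^2+r_j^2)/2$. This gives the second claim, and then $w_i\cdot w_j\le r_i^2+L$, which gives the third. ∎

For odd $p\ge1$, put $D_p=2\sqrt{d\binom{p+k}k}$. For $t>0$, let $M(t)$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise dot products are all less than $e^{-t}$. Write $a_+=\max\{a,0\}$. The next lemma collects standard estimates in the form we need.

**Lemma 4.2.**

- *(i) Any unit vectors $\xi_1,\dots,\xi_h$ satisfy $\sum_{i,j}(\xi_i\cdot\xi_j)_+^p\ge h^2/D_p$.*
- *(ii) If $e^{pt}\ge2D_p$, then $M(t)\le2D_p$.*
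- *(iii) $M(t)\le(96(1+1/t))^{k/2}$.*

*Proof.* (i) On $[-1,1]$ we have $a_+^p\ge(a^p+a^{p+1})/2$. Also $\sum_{i,j}(\xi_i\cdot\xi_j)^p=\|\sum_i\xi_i^{\otimes p}\|^2\ge0$.

For uniform unit vectors $u,u'$, let $B=\mathbb Eu^{\otimes(p+1)}$ and
$$\mu=\mathbb E(u\cdot u')^{p+1}=\prod_{l=1,3,\dots,p}\frac l{l+k}.$$
Then $\langle B,\xi_i^{\otimes(p+1)}\rangle=\|B\|^2=\mu$. Cauchy–Schwarz gives Sidelnikov's inequality $\sum_{i,j}(\xi_i\cdot\xi_j)^{p+1}\ge h^2\mu$. Finally,
$$\mu^{-2}\le(1+k)\prod_{l=1}^p(1+k/l)=d\binom{p+k}k.$$

(ii) With $h=M(t)$, part (i) gives $h^2/D_p\le h+h^2e^{-pt}\le h+h^2/(2D_p)$.

(iii) The vectors are at distance at least $\theta$ from each other, where $\theta^2=2(1-e^{-t})\ge2t/(1+t)$. The open balls of radius $\theta/2$ around them are disjoint and lie in the shell with radii $1\pm\theta/2$. Comparing volumes gives $M(t)\le2d(1+2/\theta)^k$. Now use $2d\le4^k$ and $(1+2/\theta)^2\le6(1+1/t)$. ∎

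Define $H(T)=(1+350T/k)^{k/2}$, and note that $H(T)\le e^{175T}$.

**Lemma 4.3.** *Let $q_i,w_i\in\mathbb R^d$, for $i$ in a finite set $I$, have squared lengths at most $T>0$. Suppose that for some $\eta>0$ and every $i\in I$,*
$$e^{q_i\cdot w_i}\ge\eta\sum_{\ell\in I}e^{q_i\cdot w_\ell}.$$
*Then $|I|\le H(T)/\eta$.*

*Proof.* Put $a_{i\ell}=e^{q_i\cdot(w_\ell-w_i)}$, so that $\sum_{i,\ell}a_{i\ell}\le|I|/\eta$.

If $T\le k$, use $a_{i\ell}\ge e^{-2T}$. By convexity,
$$\eta|I|\le(e^{4T/k})^{k/2}\le\big(1+(e^4-1)T/k\big)^{k/2}\le H(T).$$

Now let $T>k$. Follow the ray from $w_i$ in direction $q_i$ (any direction if $q_i=0$) until it meets the sphere of radius $2\sqrt T$, at a point $y_i=2\sqrt T\xi_i$. Since $\|y_i-w_i\|\ge\sqrt T$, we have $q_i=\lambda_i(y_i-w_i)$ with $0\le\lambda_i\le1$.

Let $\alpha_{i\ell}=(y_i-w_i)\cdot(w_i-w_\ell)$, so that $a_{i\ell}=e^{-\lambda_i\alpha_{i\ell}}$. Then
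$$\alpha_{i\ell}+\alpha_{\ell i}=(y_i-y_\ell)\cdot(w_i-w_\ell)-\|w_i-w_\ell\|^2\le\tfrac14\|y_i-y_\ell\|^2=2T(1-\xi_i\cdot\xi_\ell).$$
One of the two terms on the left is therefore at most $T(1-\xi_i\cdot\xi_\ell)$. Let $p$ be the odd integer in $[T,T+2)$. Using $e^{a-1}\ge a_+$,
$$a_{i\ell}+a_{\ell i}\ge e^{-T(1-\xi_i\cdot\xi_\ell)}\ge(\xi_i\cdot\xi_\ell)_+^p.$$
Summing and applying Lemma 4.2(i) gives $\eta|I|\le2D_p$. Since $p+k\le4T$ and $16d\le32^k$,
$$2D_p\le\big(32^k(4eT/k)^k\big)^{1/2}\le H(T).\qquad∎$$

For a paired vertex $i$, take $q_i$ to be the vector of a partner. Lemmas 4.1 and 4.3 then show that, for every outcome of the noise,
$$\#\{i\text{ paired}:r_i^2\le T\}\le H(T+2L)/\varepsilon.\tag4$$

### 4.2 Long vectors are unstable

**Lemma 4.4.** *For every $N\ge\sqrt n$,*
$$F\le \frac N\varepsilon+\frac{1400\,nL}{\delta\Lambda(N)}.$$

*Proof.* Let $T=\Lambda(N)/700$. For large $n$, we have $T\ge(\ln n)/700\ge2L$. By (4), at most $H(2T)/\varepsilon=N/\varepsilon$ paired vertices have $r_i^2\le T$.

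Fix $i$ with $v_i\neq0$, and condition on all $X_\ell$ with $\ell\ne i$. This fixes $h=\max_{\ell\ne i}u_i\cdot w_\ell$. If $i$ is paired when its length is $r$, then Lemma 4.1 gives
$$r-L/r\le h\le r+2L/r.$$
Suppose that $i$ is paired at two lengths with $\sqrt T<r<r'$. Then $r'-r\le3L/r$, so $\ln(r'/r)\le3L/T$.

Thus the values of $X_i$ for which $i$ is paired and $r_i^2>T$ lie in one interval of length $3L/T$. The density of $X_i$ is at most $1/(\delta\sqrt{2\pi})$, so this interval has probability at most $2L/(\delta T)$. Sum over $i$. ∎

**Lemma 4.5.** *Let $s,t>0$ and $\tau=(s+t)/\delta$. The expected number of paired vertices with $r_i^2>2L/s$ is at most*
$$\mathbb E\min\left\{n,\ \frac{M(t)}{Q(G+\tau)}\right\}.$$

*Proof.* Order the nonzero vectors by nonincreasing unperturbed length. Let $B_i$ be the set of $\ell$ that precede $i$ and satisfy $u_i\cdot u_\ell\ge e^{-t}$.

Suppose that $r_i^2>2L/s$ and that some $\ell\in B_i$ has $X_\ell\ge X_i+s+t$. Then $w_i\cdot w_\ell\ge e^sr_i^2>r_i^2+2L$, so $i$ is not paired, by Lemma 4.1. Conditioning on $X_i$ separately for each $i$, the expected count is at most
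$$\mathbb E\sum_i\big(1-Q(G+\tau)\big)^{|B_i|}.$$

The sum is at most $n$. It remains to show that $\sum_i(1-\rho)^{|B_i|}\le M(t)/\rho$ for every $\rho\in(0,1)$. Mark each vertex independently with probability $\rho$, and keep the marked $i$ for which $B_i$ contains no marked vertex. The kept directions have pairwise dot products less than $e^{-t}$. So their expected number, $\sum_i\rho(1-\rho)^{|B_i|}$, is at most $M(t)$. ∎

Combining (4) directly with Lemma 4.5 would lose a factor depending on $L$. The next lemma avoids this loss by treating intermediate lengths separately.

**Lemma 4.6.** *For each $\gamma\in(0,1/2)$ there is $C_0=C_0(\gamma)\ge1$ such that, if $0<t\le1$ and $\delta\ge t/\sqrt k$, then*
$$F\le\frac{\gamma n}2+\frac{H(4L)+(C_0/t)^{k/2}}{\varepsilon}.$$

*Proof.* Choose $x\ge1$ with $Q(x)\le\gamma/4$, and let $T_0=\max\{2L,1/t\}$. Implied constants may depend on $\gamma$.

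*Short vectors.* By (4), the number of paired vertices with $r_i^2\le T_0$ is at most
$$H(2T_0)/\varepsilon\le\big(H(4L)+(701/t)^{k/2}\big)/\varepsilon.$$

*Long vectors.* Apply Lemma 4.5 with $s=t$, and then Lemma 4.2(iii). The expected number of paired vertices with $r_i^2>2L/t$ is at most
$$nQ(x)+\frac{M(t)}{Q(x+2\sqrt k)}\le\frac{\gamma n}4+\big(O(1)/t\big)^{k/2}.$$

*Intermediate vectors.* In expectation, at most $\gamma n/4$ vertices have $X_i>x\delta$. Every remaining paired vertex satisfies the event
$$E_i=\{i\text{ is paired},\ T<r_i^2\le2T,\ X_i\le x\delta\}$$
for some $T\in\{T_0,2T_0,4T_0,\dots\}$ with $T<2L/t$. Fix such a $T$, and put $g=e^{tT/2}\le1/\varepsilon$. Let $E_i'$ be the event that some $j\neq i$ satisfies $r_i^2,r_j^2\le16T$ and $P_{ji}\ge g\varepsilon/2$.

We claim that increasing $X_i$ by $t$ maps $E_i$ into $E_i'$. Let $j$ be a partner of $i$ before the shift. Lemma 4.1 gives $r_j^2\le3T$ and $w_i\cdot w_j\ge T/2$. After the shift, $r_i^2\le2e^2T\le16T$. In row $j$, the weight $e^{w_j\cdot w_i}$ is multiplied by at least $g$, and no other weight changes. So $P_{ji}$ becomes at least $g\varepsilon/(1+g\varepsilon)\ge g\varepsilon/2$. This proves the claim.

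Since $t/\delta\le\sqrt k$ and $X_i\le x\delta$ on $E_i$, the shift lowers the Gaussian density by a factor of at most $e^{x\sqrt k+k/2}$. Hence $\Pr[E_i]\le e^{O(k)}\Pr[E_i']$. By Lemma 4.3, at most $2H(16T)/(g\varepsilon)$ of the events $E_i'$ can hold together. Also,
$$H(16T)\le\Big(\frac{11200}t\Big)^{k/2}\Big(1+\frac{tT}{2k}\Big)^{k/2}\le\Big(\frac{11200}t\Big)^{k/2}e^{tT/4}.$$
Therefore
$$\sum_i\Pr[E_i]\le\varepsilon^{-1}\big(O(1)/t\big)^{k/2}e^{-tT/4}.$$
Since $tT_0\ge1$, the factors $e^{-tT/4}$ sum to $O(1)$ over all scales $T$. Adding the three ranges proves the lemma. ∎

### 4.3 Proofs of the instability bounds

**Proof of Theorem 2.1(b).** Apply Lemma 4.4 with $N=\gamma\varepsilon n/2$. By (1), $\Lambda(N)\ge\gamma^2\Lambda_0/8$. So for some $C_1=C_1(\gamma)$,
$$\delta\ge C_1L/\Lambda_0\quad\Longrightarrow\quad F\le\gamma n.\tag5$$
Put $C_2=C_0(4/\gamma)^2$ and $t=C_2(\varepsilon n)^{-2/k}$.

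If $t>1$, then $k>2\ln(\varepsilon n)/\ln C_2\ge L^2/\ln C_2$. In this case $\delta^*=\Omega(L/\Lambda_0)$, and (5) suffices.

If $t\le1$, suppose that $\delta\ge C_2\sqrt k/\Lambda_0$. By (1), $\delta\ge t/\sqrt k$, so Lemma 4.6 gives
$$F\le\gamma n/2+e^{701L}+(\gamma/4)^kn\le\gamma n.$$
Together with (5), this covers every $\delta\ge\max\{C_1,C_2\}\delta^*$. ∎

**Proof of the upper bound in Theorem 2.1(c).** Apply Lemma 4.4 with $N=\varepsilon n/\sqrt m$. By (1), $\Lambda_0/\Lambda(N)\le2m^{1/k}\le4$. Taking $c\le1$, we also have $N/\varepsilon=n/\sqrt m\le nL/(\delta\Lambda_0)$. ∎

**Proof of the upper bounds in Theorem 2.2.** Suppose that $\tau=(s+t)/\delta\le z$. Split the expectation in Lemma 4.5 according to whether $y=G+\tau$ is above $z$, below $0$, or in between. It is at most
$$nQ(z-\tau)+2M(t)+M(t)\int_0^z\frac{\varphi(y)}{Q(y)}e^{y\tau-\tau^2/2}\,dy.$$
Here $nQ(z-\tau)\le e^{z\tau-\tau^2/2}$ and $\varphi(y)/Q(y)\le z+1$. Adding the short vectors by (4), we obtain
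$$F\le\frac{H(2L+2L/s)}\varepsilon+O(\ln n)\,M(t)\,e^{z\tau-\tau^2/2}.\tag6$$

(a) Let $R=d/\ln n\to\infty$. Since $F\le n$, we may assume $\kappa<1$. Then $\ln R\le\sqrt{8\ln n}$ and $\ln R/(2\delta)=\kappa z$.

Let $p$ be the least odd integer that is at least $\ln n/(\ln R)^{3/2}$. Then $p=\Omega((\ln n)^{1/4})$ and $d/p\le R(\ln R)^{3/2}$. Set $t=\ln(2D_p)/p$. Using $\binom{p+k}p\le(e(1+d/p))^p$ and $\ln d=\ln R+\ln\ln n$,
$$t\le\tfrac12\ln\big(e(1+d/p)\big)+\frac{\ln(16d)}{2p}\le\big(\tfrac12+o(1)\big)\ln R.$$
Lemma 4.2(ii) gives $\ln M(t)\le pt=O(\ln n/\sqrt{\ln R})=o(\ln n)$.

Take $s=1$, so that $\tau\le(1+o(1))\kappa z$. If $\tau>z$, then $\kappa=1-o(1)$, and $F\le n$ suffices. Otherwise (6) applies. Its first term is at most $e^{701L}=n^{o(1)}$. Since $z\tau-\tau^2/2$ increases on $[0,z]$ and $z^2=2\ln n$, its second term is at most $n^{2\kappa-\kappa^2+o(1)}$.

(b) Take $s=t=\delta\sqrt k$. Then $\tau=2\sqrt k=o(z)$, so $e^{z\tau}=n^{o(1)}$. Lemma 4.2(iii) gives $M(t)\le n^{o(1)}(1+1/t)^{k/2}$. Finally,
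$$H(2L+2L/t)\le(1+700L/k)^{k/2}(1+1/t)^{k/2}\le e^{350L}(1+1/t)^{k/2}.$$
Substituting into (6), and using $F\le n$, completes the proof. ∎

## References

[Alo09] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

[AS16] N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[BBKP26] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[BI75] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[CMST20] S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. In *NeurIPS*, 2020.

[DKD20] D. Demeter, G. Kimmel, and D. Downey. Stolen probability: a structural weakness of neural language models. In *ACL*, 2020.

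[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[GBL22] A. Grivas, N. Bogoychev, and A. Lopez. Low-rank softmax can have unargmaxable classes in theory but rarely in practice. In *ACL*, 2022.

[Sid74] V. M. Sidelnikov. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Mathematics of the USSR-Sbornik*, 24, 1974.

[SLSS22] A. Stolman, C. Levy, C. Seshadhri, and A. Sharma. Classic graph structural features outperform factorization-based graph embedding methods on community labeling. arXiv:2201.08481, 2022.

[SSSG20] C. Seshadhri, A. Sharma, A. Stolman, and A. Goel. The impossibility of low-rank representations for triangle-rich complex networks. *Proceedings of the National Academy of Sciences*, 117(11), 2020.

[Wel74] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 1974.

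[ZLL26] N. Zucchet, H. D. Lee, and S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.
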